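\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OO}{\mathcal O}
\newcommand{\Sa}{\mathcal S_a}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bV}{\mathbf V}
\newcommand{\eb}{\bar e}
\newcommand{\vt}{\vartheta}
\newcommand{\lip}[1]{|\!|\!|#1|\!|\!|}

\title{Bayesian Deformable Models and Stochastic Approximation\\ without Truncation: A Divergence Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Allassonni\`ere, Kuhn and Trouv\'e for Bayesian deformable templates concerns a stochastic approximation EM algorithm which is driven by a hybrid Gibbs sampler and truncated on random boundaries. We show that the truncation cannot be removed, even at the price of a very large number of Gibbs sweeps. Take a known noise variance, step sizes of order $k^{-c}$ with $1/2<c<1$, and $0<b<1-c$. By choosing the control points and the prior of the template, we construct models with Gaussian kernels whose posterior has a single critical point and for which the untruncated algorithm diverges with positive probability from every starting point. This holds whether iteration $k$ uses one sweep, $k^r$ sweeps or $\exp(k^b)$ sweeps. In the other direction, $\exp(k^b)$ sweeps with $b>1$ give almost sure convergence to the critical set for all data and hyper-parameters.
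\end{abstract}

\section{Introduction}

The dense deformable template model of Allassonni\`ere, Amit and Trouv\'e \cite{AAT} describes a population of images by a template and a Gaussian law of hidden deformations. Its parameters are usually computed by the stochastic approximation EM algorithm \cite{DLM} coupled with a Markov chain \cite{KL} (SAEM-MCMC). Allassonni\`ere, Kuhn and Trouv\'e \cite{AKT} designed a hybrid Gibbs sampler for this purpose. They proved convergence to the critical set of the posterior, provided that this set lies in a level set of their Lyapunov function. Their algorithm uses truncation on random boundaries \cite{CZ,AMP}: it is restarted whenever it leaves a compact set or takes too large a step. Later analyses keep this device \cite{AK}, replace it by expanding projections \cite{AV}, or work on the event that the iterates are bounded \cite{GKDG}.

There are good reasons to think that truncation is only a convenience of the proof. In this model the conditional likelihood is bounded above and below, so the acceptance rate never degenerates, and the posterior vanishes at infinity. Other algorithms which learn a covariance matrix are known to be stable without projections \cite{SV,ATV}. One also expects a few more Markov steps per iteration to cure any remaining difficulty, as they do when mixing is uniform in the parameter \cite{BCPS}.

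The published examples of instability that we know are of a different kind. That of Younes \cite[Section 6.3]{Y}, in the form given in \cite{ATV}, is a two-state chain which freezes because its transition probabilities decay exponentially in the parameter. \L atuszy\'nski, Roberts and Rosenthal \cite[Example 3.1]{LRR} give an adaptive Gibbs sampler which escapes along a ridge. This is the closest to our geometry, but their adaptation rule is chosen to push the chain outwards. Here neither the sampler nor the adaptation rule is at our disposal.

Our contribution is a lower bound on the amount of simulation which can replace truncation. The noise variance is known, as in the theorem of \cite{AKT}, and the step sizes are of order $k^{-c}$ with $1/2<c<1$. First, we show that the algorithm of \cite{AKT} without truncation can diverge in a model with Gaussian kernels, a single critical point and acceptance probabilities close to one. The grids and the images are arbitrary up to a mild condition, while the control points and the prior of the template are constructed. Second, in the same model, divergence persists when the number of sweeps per iteration grows regularly, up to $\exp(k^b)$ for a given $b<1-c$. Third, we prove that $\exp(k^b)$ sweeps with $b>1$ always suffice, as does exact simulation.

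The mechanism is the following. When the estimated covariance is very large in one direction $\gamma$, the hidden deformation is close to $x\gamma$, and the sampler moves $x$ like a random walk. We arrange that all pixels but one are carried far from the template. The remaining pixel reads the template at a place where its roughness, and hence the rejection rate, has a gradient. This gives $x$ a drift. If the covariance were fixed, the pixel would eventually leave that place. The maximization step, however, keeps turning $\gamma$ so as to hold it there. The drift therefore remains a large multiple of $1/x$, and $x$ escapes like a Bessel process of high dimension. The proof combines correctors given by Poisson equations \cite{BMP} with a transience argument of Lamperti's type \cite{L}.

Sections \ref{model} and \ref{algo} describe the model and the algorithm. The results are stated in Section \ref{results} and proved in Sections \ref{proof1} and \ref{proof2}. The last section discusses what remains open.

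\section{Observation model}\label{model}

\subsection{Template and deformations}

We observe images $y_1,\dots,y_n$ at finitely many distinct points $v_u\in\R^2$, $u\in\Lambda$. Let $K_p(v,v')=\exp(-|v-v'|^2/2\sigma_p^2)$, and let $K_g$ be the same kernel with width $\sigma_g$. Given photometric control points $(v_{p,l})_{l\le k_p}$, the template is $I_\alpha=\sum_l\alpha^lK_p(\cdot,v_{p,l})$. Given geometric control points $(v_{g,l})_{l\le k_g}$, a deformation is a vector $\beta\in\R^d$, $d=2k_g$. It lists, in some fixed order, the coordinates of $k_g$ planar vectors $\beta^{(l)}$, and it displaces pixel $u$ by
\[A_u\beta=\sum_lK_g(v_u,v_{g,l})\beta^{(l)}.\]
The hidden variables $\bb=(\beta_1,\dots,\beta_n)$ are independent with law $\mathcal N(0,\Gamma)$. The value $y_i(u)$ equals $I_\alpha(v_u-A_u\beta_i)$ plus independent Gaussian noise of known variance $\sigma^2$. Up to a constant, the conditional log-likelihood of image $i$ is
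\begin{equation}\label{lik}
\ell_i(\alpha,\beta)=\sigma^{-2}\sum_u\Big\{y_i(u)I_\alpha(v_u-A_u\beta)-\tfrac12I_\alpha(v_u-A_u\beta)^2\Big\}.
\end{equation}

\subsection{Priors and sufficient statistics}

The parameter is $\theta=(\alpha,\Gamma)$. The prior of $\alpha$ is $\mathcal N(\mu_p,\Sigma_p)$. That of $\Gamma$ has density proportional to $(\det\Gamma)^{-a/2}\exp(-\frac a2\operatorname{tr}\Gamma^{-1}\Sigma)$, with $a>0$ and $\Sigma$ positive definite; these are $a_g$ and $\Sigma_g$ in \cite{AKT}. We write $L(\theta)$ for the log-posterior.

With $K^\beta(u,l)=K_p(v_u-A_u\beta,v_{p,l})$, the sufficient statistic is
\[S(\bb)=\Big(\sum_i(K^{\beta_i})^\top y_i,\ \sum_i(K^{\beta_i})^\top K^{\beta_i},\ \sum_i\beta_i\beta_i^\top\Big).\]
It takes its values in the closed convex set
\[\Sa=\Big\{s:\ |s_1|\le\sqrt{k_p}\sum_{i,u}|y_i(u)|,\quad 0\preceq s_2\preceq nk_p|\Lambda|\,\mathrm{Id},\quad 0\preceq s_3\Big\}.\]
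The maximization step $\hat\theta(s)$ is given by
\begin{equation}\label{Mstep}
\alpha(s)=(s_2+\sigma^2\Sigma_p^{-1})^{-1}(s_1+\sigma^2\Sigma_p^{-1}\mu_p),\qquad\Gamma(s)=\frac{s_3+a\Sigma}{n+a}.
\end{equation}

\section{The SAEM-MCMC algorithm without truncation}\label{algo}

The hybrid Gibbs sampler of \cite{AKT} updates one coordinate of $\beta_i$ at a time. A candidate $\beta_i'$ is obtained by redrawing that coordinate from its conditional law under $\mathcal N(0,\Gamma)$. It is accepted with probability $1\wedge\exp\{\ell_i(\alpha,\beta_i')-\ell_i(\alpha,\beta_i)\}$. A \emph{sweep} updates the coordinates $1,\dots,d$ of every image in turn, and we denote its kernel by $\Pi_\theta$.

Given step sizes $\Delta_k$, integers $J_k\ge1$ and a starting point $(\bb_0,s_0)\in\R^{nd}\times\Sa$, put $\theta_k=(\alpha_k,\Gamma_k)=\hat\theta(s_k)$ and
\begin{equation}\label{saem}
\bb_k\sim\Pi_{\theta_{k-1}}^{J_k}(\bb_{k-1},\cdot),\qquad s_k=s_{k-1}+\Delta_k\big(S(\bb_k)-s_{k-1}\big).
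\end{equation}
For $J_k=1$ this is the algorithm of \cite{AKT} with the truncation step deleted. We write $N_k=J_1+\dots+J_k$ for the total number of sweeps.

\section{Stability analysis}\label{results}

\subsection{Divergence theorem}

Consider the following assumptions.
\begin{description}
\item[H1.] The geometric control points are not all on one line. There is a pixel $u_0$ such that $y_1(u_0)\ne0$ and $y_i(u_0)=0$ for $2\le i\le n$.
\item[H2.] The sequence $\Delta_k\in(0,1]$ is non-increasing, and $k^c\Delta_k$ is bounded and bounded away from zero, where $1/2<c<1$.
\item[H3.] $J_k/N_k=O(k^{b-1})$, where $0<b<1-c$.
\end{description}
For images on a zero background, H1 asks for a pixel which only one image reaches. H2 allows any finite heating period. H3 holds for $J_k$ constant, for $J_k=\lceil k^r\rceil$ with any $r>0$, and for $J_k=\lceil\exp(k^b)\rceil$.

\begin{theorem}[Divergence without truncation]\label{div}
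Let $1/2<c<1$, $0<b<1-c$ and $\eta>0$. Let the images, the pixels and the geometric control points satisfy H1, and let $\sigma,\sigma_p,\sigma_g,a,\Sigma$ be given. There exist photometric control points in $\R^2$ and hyper-parameters $\mu_p,\Sigma_p$ with the following properties.
\begin{enumerate}
\item[(i)] The posterior has exactly one critical point, which is its maximum. For $\theta\in\hat\theta(\Sa)$, every acceptance probability is at least $1-\eta$.
\item[(ii)] For all sequences satisfying H2 and H3 and every starting point, algorithm \eqref{saem} satisfies
\[\mathbb P\big(\|\Gamma_k\|\ge N_k\,k^{-\eta}\text{ for all large }k\big)>0.\]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{proof1}. Since $N_k\ge k$, taking $\eta<1$ gives $\|\Gamma_k\|\to\infty$ and $L(\theta_k)\to-\infty$ on this event. By (i), the level set condition of \cite[Corollary 1]{AKT} holds. The example is thus one for which that corollary gives almost sure convergence of the truncated algorithm to the maximum a posteriori.

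\begin{remark}
The template prior in the construction is concentrated around a non-zero template of small amplitude. Its control points are many kernel widths away from $v_{u_0}$. They can be brought into any neighborhood of $v_{u_0}$ if $(\sigma_p,\Sigma)$ is replaced by $(\lambda\sigma_p,\lambda^2\Sigma)$ with $\lambda$ small. Indeed, contract them towards $v_{u_0}$ by the factor $\lambda$ and use the variable $\beta/\lambda$. This only changes the offsets $v_u$, $u\ne u_0$, in \eqref{lik}, and none of the choices made in the construction depends on these offsets.
\end{remark}

\subsection{A sufficient amount of simulation}

\begin{theorem}\label{conv}
Consider any model of Section \ref{model} and assume H2. Suppose that $\log J_k/(k\log k)\to\infty$, or that $\bb_k$ is drawn exactly from its posterior law under $\theta_{k-1}$. Then, from every starting point, $(s_k)$ is almost surely bounded and the distance from $\theta_k$ to the critical set of $L$ tends to zero.
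\end{theorem}

The proof is given in Section \ref{proof2}. The two theorems have the following consequence.

\begin{corollary}
Assume H2 and let $J_k=\lceil\exp(k^b)\rceil$ with $b\ge0$. The statement that \eqref{saem} converges almost surely to the critical set in every model of Section \ref{model} is false if $b<1-c$ and true if $b>1$.
\end{corollary}

For the exponent $c=0.6$ used in the experiments of \cite{AKT}, even $\exp(k^{0.39})$ sweeps at iteration $k$ do not replace the truncation.

\section{Proof of Theorem \ref{div}}\label{proof1}

Decreasing $\eta$, we assume that $q=1/\eta$ is an integer and that
\[c\ge\tfrac12+40\eta,\qquad c+b+40\eta\le1.\]
It is enough to prove (ii) with $3\eta$ in place of $\eta$. We shall choose, in this order, a profile $f$, a small amplitude $\epsilon=\rho^3$, a large distance $R\ge2$ and a large iteration number $k_0$. Constants $C$ and $\varrho<1$ may change from line to line, but do not depend on $\epsilon$, $R$ or the sequences $(\Delta_k)$, $(J_k)$. Constants $C'$ may depend on all of these, but not on time or on $k_0$.

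\subsection{Coordinates adapted to the covariance}

Let $(e_j)$ be the canonical basis of $\R^d$ and let $E=\{\xi\in\R^d:\xi^1=0\}$. We parameterize $\Gamma$ by
\[W=(n+a)\Gamma_{11},\qquad\gamma=\Gamma e_1/\Gamma_{11},\qquad\Omega=\Gamma-\Gamma_{11}\gamma\gamma^\top,\]
where $\Omega$ is regarded as a positive definite matrix on $E$. Write $\beta=x\gamma+\xi$ with $x=\beta^1$ and $\xi\in E$. Under $\mathcal N(0,\Gamma)$, $x$ and $\xi$ are independent and $\xi\sim\mathcal N(0,\Omega)$. Adding $\tau e_j$ to $\beta$ adds $\tau\one_{j=1}$ to $x$ and $\tau\eb_j$ to $\xi$, where
\[\eb_1=e_1-\gamma,\qquad\eb_j=e_j\quad(j\ge2).\]
Up to a factor, the only linear relation between these vectors is $\sum_j\gamma^j\eb_j=0$.

Put $A=A_{u_0}$. For $u\ne u_0$, the rows $(K_g(v_u,v_{g,l}))_l$ and $(K_g(v_{u_0},v_{g,l}))_l$ are not proportional: otherwise $(v_u-v_{u_0})\cdot v_{g,l}$ would not depend on $l$, contrary to H1. So $\ker A$ is contained in no $\ker A_u$. As the entries of these rows are positive, it is not contained in $E$ either. We can therefore fix $\gamma_*$ such that
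\[\gamma_*^1=1,\qquad A\gamma_*=0,\qquad A_u\gamma_*\ne0\quad(u\ne u_0).\]
Then $A$ maps $E$ onto $\R^2$. At $\gamma=\gamma_*$, each $A\eb_j=Ae_j$ is a non-zero horizontal or vertical vector. Set
\[\Sigma(\gamma)=(\mathrm{Id}-\gamma e_1^\top)\Sigma(\mathrm{Id}-\gamma e_1^\top)^\top,\qquad\Omega_*=\Sigma(\gamma_*).\]

Let $\langle\xi,\xi'\rangle_\Omega=\xi^\top\Omega^{-1}\xi'$ and $V(\xi)=1+|\xi|_{\Omega_*}$. For a standard normal variable $z$, define
\begin{equation}\label{move}
\tau_j=-\frac{\langle\xi,\eb_j\rangle_\Omega}{|\eb_j|_\Omega^2}+\frac z{|\eb_j|_\Omega},\qquad\xi'=\xi+\tau_j\eb_j.
\end{equation}
Let $P_j^0$ be the kernel $\xi\mapsto\xi'$ and let $P^0=P_1^0\cdots P_d^0$. If $\xi\sim\mathcal N(0,\Omega)$, then
\begin{equation}\label{rev}
(\xi,\tau_j)\text{ and }(\xi',-\tau_j)\text{ have the same law.}
\end{equation}
The kernel $P^0$ maps $\xi$ to $B\xi$ plus Gaussian noise, where $B$ is the product of the orthogonal projections on the hyperplanes $\eb_j^\perp$. Since the $\eb_j$ span $E$, we have $\|B\|_\Omega<1$, as in the drift lemma of \cite{AKT}. We write $P_j^*$, $P^*$ and $\pi^*=\mathcal N(0,\Omega_*)$ for the kernels and their invariant law at $(\gamma_*,\Omega_*)$.

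\subsection{Choice of the template}

In this subsection $(\gamma,\Omega)=(\gamma_*,\Omega_*)$. Define linear forms $\chi_j^*$ and $\psi_j$ on $E$, with indices modulo $d$, by
\begin{equation}\label{forms}
\begin{aligned}
\chi_{j-1}^*&=\chi_j^*-\kappa_j\langle\cdot,\eb_j\rangle_\Omega/|\eb_j|_\Omega^2,&\kappa_j&=\one_{j=1}+\chi_j^*(\eb_j),\\
\psi_{j+1}&=\psi_j+\kappa_j'\langle\cdot,\eb_j\rangle_\Omega/|\eb_j|_\Omega^2,&\kappa_j'&=\one_{j=1}-\psi_j(\eb_j).
\end{aligned}
\end{equation}
The linear part of each step is the projection on $\eb_j^\perp$. So each recursion is a contraction over one period and has a unique periodic solution. For $\xi\sim\pi^*$, \eqref{move} and \eqref{rev} show that the recursions mean
\begin{equation}\label{meaning}
\chi^*_{j-1}(\xi)=\E[\chi_j^*(\xi')+\one_{j=1}\tau_j\mid\xi],\qquad\psi_{j+1}(\xi')=\E[\psi_j(\xi)+\one_{j=1}\tau_j\mid\xi'].
\end{equation}

Summing \eqref{forms} over a period shows that $(\kappa_j)$ and $(\kappa_j')$ are both multiples of $(\gamma^j|\eb_j|_\Omega^2)$. Neither is zero: otherwise a single linear form would take the values $\pm\one_{j=1}$ on the $\eb_j$, which contradicts $\sum_j\gamma^j\eb_j=0$. Hence the products $\kappa_j\kappa_j'$ are not all zero, and the non-zero ones have the same sign.

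Let $\xi\sim\pi^*$, $w=A\xi$ and $w'=A\xi'$, where $\xi'$ depends on $j$ through \eqref{move}. For a $C^1$ function $f:\R^2\to\R$ which is bounded with bounded gradient, set
\begin{align*}
H_f(m)&=\E[w\,f(m+w)],\\
\mathcal R_f(m)&=\sum_j\kappa_j\kappa_j'\,\E\big[\tau_j^2\,|f(m+w)-f(m+w')|\big],\\
\mathcal D(f)&=\sum_j\kappa_j\,\E\big[\big(\tfrac12\kappa_j'\tau_j^2-\tau_j\psi_j(\xi)\big)\nabla f(w)\big]-\tfrac14\nabla\mathcal R_f(0).
\end{align*}
The field $H_f$ will hold the pixel $u_0$ in place, $\mathcal R_f$ measures roughness, and $\mathcal D(f)$ will give the drift.

\begin{lemma}\label{profile}
There is a finite linear combination $f$ of functions $K_p(\cdot,w_l)$ such that
\begin{enumerate}
\item[(a)] $\mathcal D(f)\ne0$;
\item[(b)] $|H_f(m)+m|\le|m|/4$ for $m$ near $0$;
\item[(c)] on every horizontal or vertical line, the level sets of $f$ are discrete.
\end{enumerate}
\end{lemma}

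\begin{proof}
Let $g$ be the Gaussian density of $w$. After conditioning on $w$ and integrating by parts, the first term of $\mathcal D(f)$ becomes $\E[Q(w)f(w)]$, where $Q$ is a vector of polynomials of degree at most three. The pair $(\xi,\tau_j)$ has a non-degenerate Gaussian density and $A(E)=\R^2$, so the translation by $m$ can be transferred to this density. Thus, for some linear maps $\mathsf s_j$,
\begin{equation}\label{gradR}
\nabla\mathcal R_f(0)=\sum_j\kappa_j\kappa_j'\,\E\big[\tau_j^2\,|f(w)-f(w')|\,\mathsf s_j(\xi,\tau_j)\big].
\end{equation}
In particular $\mathcal D$ is continuous for the uniform norm. It is also positively homogeneous.

The function $\mathsf k(w)=g(w)\sum_j\kappa_j\kappa_j'\E[\tau_j^2\mid w]$ never vanishes and tends to zero at infinity. Choose $v$ with $\nabla\mathsf k(v)\ne0$. Let $f_0$ be smooth and supported in the ball of center $v$ and radius $\varsigma$, with $\int|f_0|=1$, and orthogonal in $L^2(g)$ to the polynomials of degree at most three.

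In \eqref{gradR}, replace $|f_0(w)-f_0(w')|$ by $|f_0(w)|+|f_0(w')|$. The two differ by at most $2|f_0(w)|\one\{|\tau_j||Ae_j|\le2\varsigma\}$. The error is $O(\varsigma)$, since $\tau_j$ has a bounded conditional density given $\xi$. By \eqref{rev}, the new expression is the gradient at zero of $m\mapsto2\int|f_0(w)|\mathsf k(w-m)\,dw$. Hence $\mathcal D(f_0)\to\frac12\nabla\mathsf k(v)$ as $\varsigma\to0$, and we fix $\varsigma$ so that $\mathcal D(f_0)\ne0$.

By orthogonality, $H_{f_0}$ and its derivative vanish at $0$, while $H_g(m)=-\frac12(g*g)(m)\,m$. So for small $\lambda>0$, a positive multiple $f_1$ of $f_0+\lambda g$ satisfies $\mathcal D(f_1)\ne0$, $H_{f_1}(0)=0$ and $H_{f_1}'(0)=-\mathrm{Id}$.

Translates of a Gaussian span a dense subspace of $C_0(\R^2)$. Approximate $f_1$ uniformly by a combination whose centers have pairwise distinct abscissae and pairwise distinct ordinates. This changes $H$ little in $C^1$, so the new field has a zero near the origin. Translate the function so that this zero is at the origin. If the approximation is close enough, (a) and (b) hold. On a horizontal or vertical line, the result is a non-trivial combination of Gaussians with distinct centers. It is therefore analytic and non-constant, which gives (c).
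\end{proof}

Write $f=\sigma^{-2}y_1(u_0)\sum_l\mu^lK_p(\cdot,w_l)$ and $\nu=\mathcal D(f)/|\mathcal D(f)|$. The model of the theorem is
\[v_{p,l}=v_{u_0}-R\nu-w_l,\qquad\mu_p=\epsilon\mu,\qquad\Sigma_p=\epsilon^2\,\mathrm{Id}.\]
By \eqref{Mstep}, $\alpha(s)/\epsilon$ is $C\epsilon$-Lipschitz on $\Sa$ and $|\alpha(s)/\epsilon-\mu|\le C_0\epsilon$ for a constant $C_0$. For $\alpha$ in this ball we have $|\ell_i|\le C\epsilon$, so all acceptance probabilities are at least $1-C\epsilon$.

The critical points of $L$ are the fixed points of the EM map. At such a point, $\alpha$ lies in the above ball and $a\Sigma\preceq(n+a)\Gamma\preceq a\Sigma+n(1+C\epsilon)\Gamma$. Hence $a\Sigma/(n+a)\preceq\Gamma\preceq2\Sigma$ for small $\epsilon$. On this convex set, in the variables $(\alpha/\epsilon,\Gamma)$, the EM map is within $C\epsilon$ in $C^1$ of the affine contraction with value $(\mu,(n\Gamma+a\Sigma)/(n+a))$. The bound is uniform in $R$, because derivatives in $\Gamma$ fall on the Gaussian density. So there is at most one critical point. A maximum exists, since the likelihood is bounded above and the prior density vanishes at infinity and at singular $\Gamma$. This proves (i).

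\subsection{The frozen chains}

For $\beta_i=x_i\gamma+\xi_i$, put
\[m_i=x_iA\gamma-R\nu,\qquad\text{so that}\qquad A\beta_i=R\nu+m_i+A\xi_i.\]
Let $\phi_i(w)$ be the term $u=u_0$ of \eqref{lik} when $A\beta=R\nu+w$. It does not depend on $R$ and is $C\epsilon$-Lipschitz in $(\alpha/\epsilon,w)$. Moreover
\begin{equation}\label{phi}
\|\phi_1-\epsilon f\|_{C^2}\le C\epsilon^2,\qquad|\phi_i(w)|\le\frac{C\epsilon^2}{1+|w|}\quad(i\ge2).
\end{equation}
Let $\mathcal T$ be the convex set of the $\vt=(\gamma,\Omega,\alpha/\epsilon,m)$ with $\gamma^1=1$ and
\[|\gamma-\gamma_*|\le\epsilon,\qquad|\Omega-\Omega_*|\le\rho^2,\qquad|\alpha/\epsilon-\mu|\le C_0\epsilon,\qquad m\in\R^2.\]
Functions of $\vt$ are extended outside $\mathcal T$ by projecting $\vt$ on $\mathcal T$.

Fix an image $i$, which we often omit from the notation. The kernel $P_{\vt,j}$ proposes \eqref{move} and accepts with probability
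\[r=1\wedge\exp\{\phi_i(m+A\xi')-\phi_i(m+A\xi)\}.\]
It is reversible for the law $\pi_\vt$ proportional to $e^{\phi_i(m+A\xi)}\mathcal N(0,\Omega)(d\xi)$. Let $P_\vt=P_{\vt,1}\cdots P_{\vt,d}$ and $\bar P_\vt^lF=P_\vt^lF-\pi_\vt F$. From \eqref{phi},
\begin{equation}\label{means}
|\pi_\vt(A\xi)-\epsilon H_f(m)|\le C\epsilon\rho^2\quad(i=1),\qquad|\pi_\vt(A\xi)|\le\frac{C\epsilon^2}{1+|m|}\quad(i\ge2).
\end{equation}
We use the norms $\|F\|_p=\sup|F|/V^p$ and, for locally Lipschitz $F$, $\lip F_p=\|F\|_p+\|\nabla F\|_p$.

\begin{lemma}\label{frozen}
For small $\epsilon$, $p\in\{1,2,3\}$, $\vt,\vt'\in\mathcal T$ and $l\ge0$,
\begin{gather*}
\|\bar P_\vt^lF\|_p\le C\varrho^l\|F\|_p,\qquad\lip{\bar P_\vt^lF}_p\le C\varrho^l\lip F_p,\\
\|\bar P_\vt^lF-\bar P_{\vt'}^lF\|_{p+1}\le C\varrho^l|\vt-\vt'|\,\lip F_p.
\end{gather*}
The same bounds hold for $P^0$ and its invariant law.
\end{lemma}

\begin{proof}
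We prove the first two bounds for $1\le p\le4$. After $l\ge1$ steps of $P^0$, the law is $\mathcal N(B^l\xi,\Omega-B^l\Omega(B^l)^\top)$. Its $V^p$-weighted variation distance to $\mathcal N(0,\Omega)$ is at most $C(\|B^l\|+|B^l\xi|+|B^l\xi|^p)$. Also $\nabla(P^0)^lF=(B^l)^\top(P^0)^l\nabla F$. This gives both bounds for $P^0$.

Next, $(P_j^0-P_{\vt,j})F=\E[(1-r)(F(\xi')-F(\xi))]$. For fixed $z$, the function $1-r$ is at most $C\epsilon$ and is $C\epsilon$-Lipschitz in $\xi$. So $P_\vt-P^0$ has operator norm at most $C\epsilon$ for both norms. A fixed power of $P_\vt$ then has norm at most $1/2$ modulo constants, and the first two bounds follow.

Write $P,P',\pi$ for $P_\vt,P_{\vt'},\pi_\vt$. For fixed $z$, both $\xi'$ and $r$ are $C(V(\xi)+|z|)$-Lipschitz in $\vt$. Replacing the $d$ factors one at a time gives $\|(P-P')F\|_{p+1}\le C|\vt-\vt'|\,\lip F_p$. The last bound follows from the identity
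\[\bar P^l-\bar P'^{\,l}=\sum_{j<l}\bar P^j(P-P')\bar P'^{\,l-1-j}-\sum_{j\ge l}\pi(P-P')\bar P'^{\,j}.\qedhere\]
\end{proof}

Let $\bar\tau_\vt(\xi)=\E[r\tau_1]$ be the mean displacement of $x$ in a frozen sweep. By reversibility of $P_{\vt,1}$, we have $\pi_\vt\bar\tau_\vt=0$. Define the corrector
\[\chi_\vt=\sum_{l\ge0}\big(P_\vt^l\bar\tau_\vt-P_\vt^l\bar\tau_\vt(0)\big),\]
so that $\chi_\vt-P_\vt\chi_\vt=\bar\tau_\vt$. Put $\chi_{\vt,j}=P_{\vt,j+1}\cdots P_{\vt,d}\chi_\vt$ for $1\le j\le d$, and $\chi_{\vt,0}=\chi_\vt$. Then
\begin{equation}\label{stage}
\chi_{\vt,j-1}=P_{\vt,j}\chi_{\vt,j}+\one_{j=1}\bar\tau_\vt.
\end{equation}
We have $\lip{\bar\tau_\vt}_1\le C$ and $\|\bar\tau_\vt-\bar\tau_{\vt'}\|_2\le C|\vt-\vt'|$. By Lemma \ref{frozen} and its proof, the same two bounds hold for each $\chi_{\vt,j}$.

\subsection{The outward drift}

In a frozen sweep, $x+\chi_\vt(\xi)$ has no drift. In a true sweep, $m$ moves with $x$. To measure the effect, take $i=1$ and $\upsilon\in\R^2$, and define a \emph{tilted sweep} as follows. Its first move proposes $(x+\tau_1,m+\tau_1\upsilon,\xi')$ and accepts with probability
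\[r^\upsilon=1\wedge\exp\{\phi_1(m+\tau_1\upsilon+A\xi')-\phi_1(m+A\xi)\}.\]
The other moves are the frozen ones at the current value of $m$. Let $\mathcal H(\xi)$ be the expected increment of $x+\chi_\vt(\xi)$ in this sweep. Showing only the component $m$ of $\vt$, we get from \eqref{stage}
\begin{equation}\label{Hdef}
\mathcal H(\xi)=\E\big[(r^\upsilon-r)\big(\tau_1+\chi_{m,1}(\xi')-\chi_{m,1}(\xi)\big)\big]+\E\big[r^\upsilon\big(\chi_{m+\tau_1\upsilon,1}(\xi')-\chi_{m,1}(\xi')\big)\big].
\end{equation}

\begin{lemma}\label{drift}
There are $h_0>0$ and a function $U$ with $|U|\le CV^4$ and $|\nabla U|\le CV^3$, both independent of $\epsilon$ and $R$, with the following property. If $\epsilon$ is small, $\vt\in\mathcal T$, $|m|\le\rho$, $0<|\upsilon|\le\rho$ and $\big|\upsilon/|\upsilon|-\nu\big|\le\rho$, then
\[\frac{\mathcal H}{\epsilon|\upsilon|}+P^*U-U\ge2h_0V^4.\]
\end{lemma}

\begin{proof}
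Consider any sequence of admissible $(\epsilon,\vt,\upsilon)$ with $\epsilon\to0$. Say that functions on $E$ \emph{converge} along it if they are bounded in $\|\cdot\|_2$ and tend locally uniformly to a continuous limit. This implies convergence in $\|\cdot\|_4$. Below it is always checked by evaluating along a convergent sequence of points $\xi$ and using dominated convergence in $z$. For instance, $F\to F^*$ implies $P_{\vt,j}F\to P_j^*F^*$. The series defining $\chi_\vt$ converges term by term, with a geometric bound, to a linear form. By \eqref{stage} and \eqref{meaning}, it follows that $\chi_{\vt,j}\to\chi_j^*$.

\emph{Derivative of the corrector.} For a real $\lambda\ne0$, let a prime on $P$ or $r$ refer to the position $m+\lambda\upsilon$. Set $D_j=(\chi_{m+\lambda\upsilon,j}-\chi_{m,j})/(\epsilon\lambda|\upsilon|)$. By \eqref{stage},
\[D_{j-1}=P_j'D_j+G_j,\qquad G_j=\E\Big[\frac{r'-r}{\epsilon\lambda|\upsilon|}\big(\one_{j=1}\tau_j+\chi_{m,j}(\xi')-\chi_{m,j}(\xi)\big)\Big].\]
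The quotient is bounded, so $\|G_j\|_1\le C$. Let $G=\sum_jP_1'\cdots P_{j-1}'G_j$. Since $D_0=D_d$ and $D_0(0)=0$, we have $D_0=\sum_l(P'^lG-P'^lG(0))$. Hence $\|D_j\|_1\le C$, uniformly in $\lambda$.

Now let $\lambda$ stay bounded along the sequence. By Lemma \ref{profile}(c), at the limit $f(w)\ne f(w')$ for almost every $z$. For such $z$, the branch of the minimum defining $r$ is eventually fixed. The mean value theorem and \eqref{phi} give
\[G_j\to G_j^*(\xi)=-\kappa_j\,\E\big[\tau_j\one_{f(w)>f(w')}\big(\partial_\nu f(w)-\partial_\nu f(w')\big)\mid\xi\big].\]
Thus $D_j\to D_j^*$, where the limits do not depend on the sequence and satisfy $D_{j-1}^*=P_j^*D_j^*+G_j^*$. Apply this with $\lambda=\tau_1$ to the second term of \eqref{Hdef}, and treat the first term like $G_1$. We obtain
\[\frac{\mathcal H}{\epsilon|\upsilon|}\to h(\xi)=\E\big[\kappa_1\tau_1^2\one_{f(w)>f(w')}\partial_\nu f(w')+\tau_1D_1^*(\xi')\mid\xi\big].\]

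\emph{Mean of $h$.} Let $\xi\sim\pi^*$. By \eqref{meaning},
\[\pi^*(\psi_jD_{j-1}^*)=\pi^*(\psi_{j+1}D_j^*)-\one_{j=1}\E[\tau_1D_1^*(\xi')]+\pi^*(\psi_jG_j^*).\]
Summing over a period gives $\E[\tau_1D_1^*(\xi')]=\sum_j\pi^*(\psi_jG_j^*)$, and therefore
\[\pi^*h=-\sum_j\kappa_j\,\E\Big[\tau_j\one_{f(w)>f(w')}\Big\{\psi_j(\xi)\partial_\nu f(w)-\big(\psi_j(\xi)+\one_{j=1}\tau_j\big)\partial_\nu f(w')\Big\}\Big].\]
Apply \eqref{rev} to the terms containing $\partial_\nu f(w')$, and use $\psi_j(\xi')-\one_{j=1}\tau_j=\psi_j(\xi)-\kappa_j'\tau_j$. This yields
\[\pi^*h=-\sum_j\kappa_j\E[\tau_j\psi_j(\xi)\partial_\nu f(w)]+\sum_j\kappa_j\kappa_j'\E[\tau_j^2\one_{f(w)<f(w')}\partial_\nu f(w)].\]
The last indicator equals $\frac12-\frac12\operatorname{sign}(f(w)-f(w'))$ almost surely. By \eqref{rev} again,
\[\partial_\nu\mathcal R_f(0)=2\sum_j\kappa_j\kappa_j'\E[\tau_j^2\operatorname{sign}(f(w)-f(w'))\,\partial_\nu f(w)].\]
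Hence $\pi^*h=\nu\cdot\mathcal D(f)>0$.

\emph{Choice of $U$.} Since $\|B\|_{\Omega_*}<1$, we have $P^*V^4\le\varrho V^4+C_1$ for some $C_1$. Put $\lambda_0=\pi^*h/(2C_1)$ and $h_0=\lambda_0(1-\varrho)/4$. Choose $\tilde h$ smooth with compact support, such that $\|h-\tilde h\|_4\le h_0$ and $\pi^*\tilde h\ge\pi^*h/2$. Then
\[U=\sum_{l\ge0}\big((P^*)^l\tilde h-\pi^*\tilde h\big)-\lambda_0V^4\]
has the required growth, and $h+P^*U-U\ge3h_0V^4$. As the sequence was arbitrary, $\|\mathcal H/(\epsilon|\upsilon|)-h\|_4\le h_0$ for all small $\epsilon$. This proves the lemma.
\end{proof}

\subsection{One step of the algorithm}

In this subsection and the next, time $t$ counts sweeps. Let $k=k(t)$ satisfy $N_{k-1}<t\le N_k$. Then $k\le t$, and $N_k\le2t$ for large $t$ by H3. Put $\delta_t=\Delta_k$ if $t=N_k$, and $\delta_t=0$ otherwise. The transition from $t$ to $t+1$ is a sweep followed by an update with step $\delta=\delta_{t+1}$. We write $\E_t$ for expectation given the past at time $t$, $x=(x_1,\dots,x_n)$, $\vt_i=(\gamma,\Omega,\alpha/\epsilon,m_i)$ and $\bV=1+\sum_i|\xi_i|_{\Omega_*}$.

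Call the state at time $t$ \emph{good} if
\begin{gather}
x_1\ge\sqrt t\,k^{-\eta},\qquad|x|\le\sqrt t\,k^{2\eta},\qquad\bV\le t^\eta,\label{good1}\\
\tfrac12\le W/|x|^2\le2,\qquad|\gamma-\gamma_*|\le\epsilon,\qquad|\Omega-\Omega_*|\le\rho^2,\qquad|m_1|\le\rho.\label{good2}
\end{gather}
We start at $t_0=N_{k_0}$ from a state such that
\begin{equation}\label{start}
\begin{gathered}
\sqrt{t_0}<x_1\le|x|<2\sqrt{t_0},\qquad\bV<2,\\
\max\big(\big|W/|x|^2-1\big|,\ |\gamma-\gamma_*|,\ |\Omega-\Omega_*|,\ |m_1|\big)<\epsilon/2.
\end{gathered}
\end{equation}
Let $T$ be the first time at which the state is not good. All processes are stopped at $T$.

Let $\mathbf z$ collect the normal variables used in sweep $t+1$, and let $Z=\bV_t+|\mathbf z|$. A quantity attached to this transition is $\OO(u)$ if, on $\{t<T\}$, it is bounded by $C'u$ times a power of $Z$ with an absolute exponent. We use this notation finitely many times. Let $p_0$ be $4q$ times the largest exponent that occurs.

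With $x_i$ and $\xi_i$ taken after the sweep, put $\mathsf q=\sum_ix_i\xi_i+a(\Sigma e_1-\Sigma_{11}\gamma)$. Taking a Schur complement in \eqref{Mstep}, we find that the update is
\begin{equation}\label{update}
\begin{gathered}
W^+=(1-\delta)W+\delta(|x|^2+a\Sigma_{11}),\qquad\gamma^+=\gamma+\delta\mathsf q/W^+,\\
\Omega^+=(1-\delta)\Omega+\frac\delta{n+a}\Big(\sum_i\xi_i\xi_i^\top+a\Sigma(\gamma)-\frac{\delta\,\mathsf q\mathsf q^\top}{W^+}\Big).
\end{gathered}
\end{equation}
It leaves $x_i$ unchanged and replaces $\xi_i$ by $\xi_i-x_i(\gamma^+-\gamma)$. A sweep moves $x_i$ and $\xi_i$ by at most $CZ$, and $W^+\ge W/2$. So the update changes $\gamma$ by $\OO(\delta/|x|)$, and it changes $\xi_i$, $\vt_i$ and $\log W$ by $\OO(\delta)$.

Set $X_i=x_i+\chi_{\vt_i}(\xi_i)$, using the corrector of image $i$. Define $Y_{t_0}=x_{1,t_0}$, and let $Y_{t+1}-Y_t$ be the increment of
\begin{equation}\label{Ydef}
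X_1+\epsilon|A\gamma|\,U(\xi_1)
\end{equation}
during the sweep alone, before the update.

\begin{lemma}\label{step}
For small $\epsilon$, any $R\ge2$ and large $k_0$, the following hold on $\{t<T\}$. Unmarked quantities are taken at time $t$.
\begin{enumerate}
\item[(a)] $\E_t\bV_{t+1}^p\le\varrho\bV^p+C$ for $p=2$ and $p=p_0$.
\item[(b)] Suppose that $\lip{F(\vt,\cdot)}_2\le1$ and $\|F(\vt,\cdot)-F(\vt',\cdot)\|_3\le|\vt-\vt'|$. Then
\[\E_tF(\vt_{i,t+1},\xi_{i,t+1})=\big(P_{\vt_i}F(\vt_i,\cdot)\big)(\xi_i)+\OO(\delta+1/x_1)+\OO\big(1/(1+x_i^2)\big).\]
The same holds with $P^0$ in place of $P_{\vt_i}$, if the last term is replaced by one bounded by $C\epsilon\bV^2$.
\item[(c)] The increment of $X_i$ is $\OO(1)$, and its conditional mean is $\OO(\delta+1/x_1+1/(1+x_i^2))$.
\item[(d)] $\E_t[Y_{t+1}-Y_t]\ge(\epsilon Rh_0/2-C)\,V(\xi_1)^4/x_1$. If $|\mathbf z|\le t^\eta$, then $|Y_{t+1}-Y_t|\le C(V(\xi_1)+|\mathbf z|)$.
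\end{enumerate}
\end{lemma}

\begin{proof}
The true sweep of image $i$ differs from the frozen one in three ways.

First, the move along $e_1$ is
\[\tilde\tau_1=-\frac{x_i/\Gamma_{11}+\langle\xi_i,\eb_1\rangle_\Omega}{1/\Gamma_{11}+|\eb_1|_\Omega^2}+\frac z{(1/\Gamma_{11}+|\eb_1|_\Omega^2)^{1/2}},\]
and $|\tilde\tau_1-\tau_1|\le C(V(\xi_i)+|z|)/x_1$. Second, an accepted first move adds $\tilde\tau_1A\gamma$ to $m_i$, where $A\gamma=(R\nu+m_1)/x_1$. Third, the pixels $u\ne u_0$ enter the acceptance probabilities. As $|A_u\gamma|$ is bounded below and $I_\alpha$ has Gaussian decay, their contribution is at most $C'(V(\xi_i)+|\mathbf z|)^2/(1+x_i^2)$.

Couple the two sweeps by using the same normal and uniform variables. Given $\mathbf z$, they take different decisions with probability $\OO(1/x_1+1/(1+x_i^2))$. Otherwise their results differ by $\OO(1/x_1)$. Together with the bounds on the update, this gives the first part of (b). The coupling also compares the mean increment of $x_i$ with $\bar\tau_{\vt_i}(\xi_i)$, so (c) follows from $\chi_\vt-P_\vt\chi_\vt=\bar\tau_\vt$. Given $\mathbf z$, some rejection occurs with probability at most $C\epsilon$. This gives the second part of (b).

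For (a), the event $|\mathbf z|>t^\eta$ contributes less than any power of $1/t$. Outside it, \eqref{update} moves the $\xi_i$ by at most $C\delta Z$, so $\bV_{t+1}\le CZ$. If moreover there is no rejection, then $\bV_{t+1}\le(\|B\|_{\Omega_*}+C\rho)\bV+C(1+|\mathbf z|)$, with $B$ taken at $(\gamma_*,\Omega_*)$. Taking moments proves (a).

For (d), write $V=V(\xi_1)$. The vector $\upsilon=A\gamma$ satisfies the hypotheses of Lemma \ref{drift}, and $R/(2x_1)\le|\upsilon|\le2R/x_1$. The true sweep differs from the tilted one only in the first and third ways. The function
\[\tau\mapsto r^\upsilon\big(\tau+\chi_{m+\tau\upsilon,1}(\xi+\tau\eb_1)-\chi_{m,1}(\xi)\big),\]
with $r^\upsilon$ evaluated at the move $\tau$, has derivative at most $C(V+|\tau|)^2$ in absolute value. So the expected increment of $X_1$ in the sweep is within $CV^3/x_1+C'V^3/x_1^2$ of $\mathcal H(\xi_1)$. For large $k_0$ the second error is smaller than the first. Coupling with $P^*$ shows that the expected increment of $U(\xi_1)$ is within $C\rho V^4$ of $(P^*U-U)(\xi_1)$. Lemma \ref{drift} now gives the lower bound, provided that $C\rho\le h_0$. Finally,
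\[|Y_{t+1}-Y_t|\le C(V+|\mathbf z|)+CR(V+|\mathbf z|)^4/x_1,\]
and the last assertion follows from \eqref{good1}.
\end{proof}

\subsection{The state remains good}

\begin{proposition}\label{escape}
If $\epsilon$ is small and then $R$ is large, $\mathbb P(T=\infty)\to1$ as $k_0\to\infty$, uniformly over the states \eqref{start}.
\end{proposition}

\begin{proof}
We show that, with probability tending to one (w.h.p.), each inequality in \eqref{good1} and \eqref{good2} holds at all finite times $t\le T$. This forces $T=\infty$. We write $o(1)$ for terms which tend to zero in probability as $k_0\to\infty$, uniformly in time.

By Lemma \ref{step}(a), $\E[Z^{p_0}\one_{t<T}]\le C$. We shall use two facts.
\begin{description}
\item[(F1)] Suppose that a process has increments $\OO(u_t)$ with conditional means $\OO(u_t')$, where $u,u'$ are deterministic. Then its oscillation on an interval $I$ has $L^{4q}$ norm at most $C'\{(\sum_Iu_t^2)^{1/2}+\sum_Iu_t'\}$. This follows from the Burkholder and Minkowski inequalities.
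\item[(F2)] If random variables $M_k$ have $L^{4q}$ norms at most $C'u_k$, then w.h.p.\ $|M_k|\le u_kk^{\eta/2}$ for all $k\ge k_0$. This follows from Markov's inequality and a union bound.
\end{description}

\emph{Step 1: $\bV$ and $\gamma$.} By (F2) with index $t$, any given $\OO(1)$ quantity is w.h.p.\ at most $t^{\eta/2}$ at all times $t\le T$. This applies to $\bV$, to $|X-x|$ and to the increments of $x$. The total variation of $\gamma$ has expectation at most $C'\sum_{k>k_0}\Delta_kk^{\eta-1/2}$, which tends to zero.

\emph{Step 2: the lower bound on $x_1$.} The function \eqref{Ydef} differs from $x_1$ by $\OO(1)$ and jumps by $\OO(\delta)$ at the updates. By (F2), w.h.p.
\begin{equation}\label{close}
|Y_t-x_{1,t}|\le t^\eta+k^{1-c+\eta}\le t^{1/2-2\eta}\qquad(t\le T).
\end{equation}
Let $T'$ be the minimum of $T$ and the first time at which $|Y_t-x_{1,t}|>t^{1/2-2\eta}$. For $t<T'$ we have $1/2\le Y_t/x_{1,t}\le2$.

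Put $\varphi(y)=(1+y^2)^{-q}$. For large $y$ we have $\varphi'(y)\le-q\varphi(y)/y$, and $|\varphi''|\le C\varphi(y)/y^2$ on $[y/2,2y]$. We use Taylor's formula and Lemma \ref{step}(d) on the event $|\mathbf z|\le t^\eta$. Its complement contributes less than any power of $1/t$. If $\epsilon R$ exceeds a suitable constant $C$, we obtain
\[\E_t\varphi(Y_{t+1})\le\varphi(Y_t)\big(1-2q/Y_t^2\big)+t^{-q-3}\qquad(t<T').\]
This fixes $R$. Let $\Phi_t=t^q\varphi(Y_t)$. Then $\E_t\Phi_{t+1}\le\Phi_t(1+2q/t-2q/Y_t^2)+t^{-2}$. Either $Y_t^2\le t$ or $\Phi_t\le1$, and in both cases
\[\E_t\frac{\Phi_{t+1}}{k(t+1)}\le\frac{\Phi_t}{k(t)}+\frac{3q}{t\,k(t)}.\]
Now $\Phi_{t_0}\le1$, and H3 gives $\sum_{t\ge t_0}1/(tk(t))\le C'\sum_{k\ge k_0}k^{b-2}\to0$. By the maximal inequality for non-negative supermartingales, w.h.p.\ $\Phi_t<k(t)$ for all $t\le T'$. This means that $1+Y_t^2>tk^{-\eta}$. W.h.p.\ we also have $T'=T$, and $Y_t>0$ by Step 1 and \eqref{close}. Hence
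\[x_{1,t}\ge\sqrt t\,(k^{-\eta/2}-k^{-2\eta})-1>\sqrt t\,k^{-\eta}\qquad(t\le T).\]

\emph{Step 3: $|x|$ and $W$.} By Lemma \ref{step}(c), the increments of $|X|^2$ are $\OO(|x|)$, with conditional means $\OO(k^{3\eta}+\delta|x|)$. By (F1), the oscillation of $|X|^2$ on $[t_0,N_k]$ has norm at most $C'N_kk^{3\eta}$. So w.h.p.\ $|x_t|^2\le C'tk^{7\eta/2}<tk^{4\eta}$ for all $t\le T$.

For $k>k_0$, define the window
\[I_k=[N_{k'},N_k],\qquad k'=\max\big(k_0,\,k-\lceil k^{c+7\eta}\rceil\big).\]
By H2 and H3, its length is at most $C'N_kk^{-20\eta}$, and $\sum_{I_k}\delta_t\le C'k^{7\eta}\le C'\sqrt{N_k}\,k^{-10\eta}$. By (F1), the oscillations of $X_1$ and $|X|^2$ on $I_k$ have norms at most $C'\sqrt{N_k}\,k^{-10\eta}$ and $C'N_kk^{-8\eta}$. Therefore, w.h.p., for all $k$ and all $t,t'\le T$ in $I_k$,
\begin{equation}\label{slow}
|x_{1,t'}/x_{1,t}-1|\le k^{-8\eta},\qquad|x_{t'}|/|x_t|=1+o(1).
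\end{equation}
If $k(t)=k$, then $W_t$ is a convex combination of $W_{N_{k'}}$ and of values of $|x|^2+a\Sigma_{11}$ in $I_k$. The weight of $W_{N_{k'}}$ is at most $\exp(-k^{7\eta}/C')$, unless $k'=k_0$, in which case \eqref{start} applies. So $\big|W_t/|x_t|^2-1\big|\le\epsilon/2+o(1)$.

\emph{Step 4: averaging.} Put $\omega_i=x_1x_i/W$. Before $T$ we have $|\omega_i|\le2$ and $|\omega_i|/(1+x_i^2)\le2/x_1$, and the increments of $\omega_i$ are $\OO(\delta+1/x_1)$. We claim that, uniformly over intervals $I\subset[t_0,T)$,
\begin{align}
\sum_{t\in I}\delta_{t+1}\omega_{i,t}\big(A\xi_{i,t+1}-\pi_{\vt_{i,t}}(A\xi)\big)&=o(1),\label{av1}\\
\Big|\sum_{t\in I}\delta_{t+1}\big(\xi_{i,t+1}\xi_{i,t+1}^\top-\Omega_t\big)\Big|&\le C\epsilon\sum_{t\in I}\delta_{t+1}+o(1).\label{av2}
\end{align}
Fix $\varrho$ valid in Lemmas \ref{frozen} and \ref{step}, and let $\bar\delta_t=\sum_{l>t}\varrho^{l-t-1}\delta_l$. Then
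\begin{equation}\label{sums}
\sum_{t\ge t_0}\big(\bar\delta_t^2+\bar\delta_t\,t^{\eta-1/2}\big)\le C'\sum_{k>k_0}\big(\Delta_k^2+\Delta_kk^{\eta-1/2}\big)\to0.
\end{equation}

For $F(\xi)=A\xi$, define $\Xi_t(\vt,\cdot)=\sum_{l>t}\delta_l\bar P_\vt^{\,l-t}F$. It satisfies $\Xi_t=P_\vt\{\Xi_{t+1}+\delta_{t+1}(F-\pi_\vt F)\}$. By Lemma \ref{frozen}, it also satisfies the hypotheses of Lemma \ref{step}(b) up to a factor $C\bar\delta_t$. Hence, omitting $i$, the variable
\[\omega_{t+1}\Xi_{t+1}(\vt_{t+1},\xi_{t+1})-\omega_t\Xi_t(\vt_t,\xi_t)+\delta_{t+1}\omega_t\big(F(\xi_{t+1})-\pi_{\vt_t}F\big)\]
is $\OO(\bar\delta_t)$, with conditional mean $\OO(\bar\delta_t^2+\bar\delta_t/x_1)$. Its partial sums are $o(1)$ by (F1) and \eqref{sums}. The boundary terms $\omega_t\Xi_t$ are $o(1)$ as well, since the expected sum of their squares tends to zero. This proves \eqref{av1}.

For \eqref{av2}, repeat the argument with $F(\xi)=\xi\xi^\top$, the weight $1$ and the kernel $P^0$. The conditional mean has an additional term bounded by $C\epsilon\bar\delta_t\bV_t^2$. With $\hat\delta_t=\sum_{l\ge t}\varrho^{l-t}\bar\delta_l$, Lemma \ref{step}(a) gives
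\[\bar\delta_t\bV_t^2\le\hat\delta_t\bV_t^2-\hat\delta_{t+1}\E_t\bV_{t+1}^2+C\hat\delta_{t+1}.\]
Since $\sum_{t\ge t_0}\hat\delta_t^2\to0$, the first two terms on the right sum to $o(1)$: they telescope up to a martingale controlled by (F1). So $\sum_I\bar\delta_t\bV_t^2\le C\sum_I\delta_{t+1}+o(1)$, which proves \eqref{av2}.

\emph{Step 5: $\Omega$ and $m_1$.} We use an elementary fact. Let $u_l=(1-\lambda_l)u_{l-1}+\zeta_l$ for $t'<l\le t$, with $\lambda_l\in[0,1]$. Suppose that $|\sum\zeta_l|\le\kappa\sum\lambda_l+\varepsilon$ on every subinterval. Then
\begin{equation}\label{linear}
|u_t|\le\exp\Big(-\sum_{t'<l\le t}\lambda_l\Big)|u_{t'}|+\kappa+\varepsilon.
\end{equation}
Indeed, the weight $\prod_{l<j\le t}(1-\lambda_j)$ of $\zeta_l$ is non-decreasing in $l$ and at most one. Summation by parts bounds the weighted sum of the $\zeta_l$ by $\varepsilon$ plus $\kappa$ times the weighted sum of the $\lambda_l$, and the latter sum is at most one.

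By \eqref{update} and \eqref{av2}, the process $u=\Omega-\Omega_*$ satisfies these hypotheses with $\lambda_l=a\delta_l/(n+a)$, $\kappa=C\epsilon$ and $\varepsilon=o(1)$.

For $m_1$, \eqref{update} gives
\[m_{1,t+1}-m_{1,t}=(x_{1,t+1}-x_{1,t})A\gamma_t+\delta_{t+1}\sum_i\omega_{i,t}A\xi_{i,t+1}+\OO(\delta^2+\delta/x_1).\]
The last terms sum to $o(1)$ by \eqref{sums}. Over a subinterval $[t',t'']$ of $I_k$, the first terms sum to
\[(x_{1,t''}-x_{1,t'})A\gamma_{t'}+\sum_{t'<l<t''}(x_{1,t''}-x_{1,l})A(\gamma_l-\gamma_{l-1}).\]
By \eqref{slow} and (F2), this is w.h.p.\ at most $C'k^{-8\eta}(1+k^{15\eta/2})$, which is $o(1)$. To the middle terms we apply \eqref{av1} and \eqref{means}. For $i\ge2$,
\[|\omega_i|=\omega_1\frac{|R\nu+m_i|}{|R\nu+m_1|}\le2\omega_1(1+|m_i|),\]
so that $|\omega_i\pi_{\vt_i}(A\xi)|\le C\epsilon^2\omega_1$. By Lemma \ref{profile}(b), the process $u=m_1$ therefore satisfies the hypotheses of \eqref{linear} on $I_k$, with $\lambda_l=\epsilon\delta_l\omega_{1,l-1}$, $\kappa=\rho/4+C\rho^2$ and $\varepsilon=o(1)$.

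Apply \eqref{linear} from $N_{k'}$ to a time $t\le T$ with $k(t)=k$. If $k'=k_0$, the initial values are smaller than $\epsilon/2$. Otherwise $\sum\lambda_l\ge k^\eta/C'$ for both processes, because $\omega_1\ge k^{-6\eta}/2$. We conclude that
\[|\Omega_t-\Omega_*|\le C\epsilon+o(1),\qquad|m_{1,t}|\le\rho/4+C\rho^2+o(1).\]
Since $\epsilon=\rho^3$ is small, these bounds are w.h.p.\ smaller than $\rho^2$ and $\rho$. All the inequalities defining a good state have now been checked.
\end{proof}

\subsection{Reaching the starting set}

It remains to show that \eqref{start} has positive probability for large $k_0$, whatever the starting point $(\bb_0,s_0)$. Choose $e\in E$ with $Ae=\nu$, and consider the target state
\begin{gather*}
x_1=\tfrac32\sqrt{t_0},\qquad x_i=0\ (i\ge2),\qquad\xi_i=0\ (i\ge1),\\
W=x_1^2,\qquad\gamma=\gamma_*+Re/x_1,\qquad\Omega=\Omega_*.
\end{gather*}
It has $m_1=0$ and satisfies \eqref{start}. Let $\Gamma$ be its covariance matrix. Returning to the iteration index, we have
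\[(n+a)\Gamma_{k_0}=a\Sigma+\varpi_0(s_0)_3+\sum_{k=1}^{k_0}\varpi_kS_3(\bb_k),\]
where $\varpi_k=\Delta_k\prod_{k<l\le k_0}(1-\Delta_l)$ and $\varpi_0=\prod_{l\le k_0}(1-\Delta_l)\to0$.

Take for $\bb_{k_0}$ the target deformations, and consider the matrix
\[(n+a)\Gamma-a\Sigma-\varpi_0(s_0)_3-\Delta_{k_0}S_3(\bb_{k_0}).\]
In the coordinates $(x,\xi)$, its first diagonal entry tends to infinity, its off-diagonal block is bounded and its last block tends to $n\Omega_*$. For large $k_0$ it is thus positive definite, and so a sum of $d$ positive matrices of rank one. We can write it as $\sum_{k=k_0-d}^{k_0-1}\varpi_kS_3(\bb_k)$ and take the earlier $\bb_k$ equal to zero.

This gives a path which ends at the target state. The conditions \eqref{start} are open, and every $\Pi_\theta^J(\bb,\cdot)$ gives positive mass to every non-empty open set. So \eqref{start} has positive probability. By Proposition \ref{escape} and the Markov property, with positive probability the state is good at all later times. On that event $\|\Gamma_k\|\ge N_kk^{-2\eta}/(2(n+a))$ for all $k\ge k_0$. This completes the proof of Theorem \ref{div}.\qed

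\section{Proof of Theorem \ref{conv}}\label{proof2}

In this section constants depend on the model and on $(\Delta_k)$. On $\Sa$, $\alpha$ is bounded, $\Gamma\succeq a\Sigma/(n+a)$, and the $\ell_i$ are bounded together with their first two derivatives in $\alpha$. So the posterior law $\pi_\theta$ of $\bb$ has a density between $1/C$ and $C$ with respect to its Gaussian prior. Put $Q(\bb)=\sum_i\beta_i^\top\Gamma^{-1}\beta_i$ and $M=2+\|\Gamma\|$.

\subsection{Reduction to exact simulation}

\begin{lemma}\label{gap}
On centered functions of $L^2(\pi_\theta)$, the norm of $\Pi_\theta$ is at most $1-1/(CM)$.
\end{lemma}

\begin{proof}
Let $G_j$ be the conditional expectation given all coordinates of $\bb$ but the $j$th. For a Gaussian law, Amit \cite{Am} proved that $\lambda\operatorname{Var}F\le\sum_j\|F-G_jF\|^2$, where $\lambda$ is the least eigenvalue of the precision matrix normalized to have unit diagonal. Here $\lambda\ge1/(CM)$. A bounded change of density alters both sides by bounded factors, so $\operatorname{Var}F\le CM\sum_j\|F-G_jF\|^2$ under $\pi_\theta$.

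The $j$th update $\Pi_j$ dominates $G_j/C$ and satisfies $\Pi_jG_j=G_j\Pi_j=G_j$. Hence
\[\|F\|^2-\|\Pi_jF\|^2\ge\|F-G_jF\|^2/C,\qquad\|F-\Pi_jF\|\le2\|F-G_jF\|.\]
Apply the factors of $\Pi_\theta$ to $F$ one after another. Let $\varepsilon_j$ be the norm of $\mathrm{Id}-G_j$ applied to the function on which $\Pi_j$ acts. The two inequalities give $\sum_j\varepsilon_j^2\le C(\|F\|^2-\|\Pi_\theta F\|^2)$ and $\|F-G_jF\|\le2\sum_l\varepsilon_l$. The lemma follows.
\end{proof}

Assume that $\log J_k/(k\log k)\to\infty$. Consider iteration $k$, with $\theta$, $Q$ and $M=M_{k-1}$ taken at $\theta_{k-1}$. Since $(n+a)\Gamma_{k-1}\succeq\Delta_{k-1}S_3(\bb_{k-1})$, we have $Q(\bb_{k-1})\le Ck$. A move which uses the normal variable $z$ increases $Q$ by at most $z^2$. So, outside an event of conditional probability at most $Ce^{-k/C}$, we have $Q\le Ck^2$ during the first $k$ sweeps, and at least one of these sweeps has no rejection.

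The part of $\Pi_\theta$ which corresponds to no rejection has a bounded Lebesgue density, because the conditional variances of the proposals are bounded below. On $\{Q\le Ck^2\}$, the density of $\pi_\theta$ is at least $\exp(-C(k^2+\log M))$. As $\pi_\theta$ is invariant, the law after $k$ sweeps is the sum of a measure of mass at most $Ce^{-k/C}$ and a measure bounded by $H\pi_\theta$, where $\log H\le C(k^2+\log M)$. The same is true of the conditional law of $\bb_k$.

Since $\pi_\theta(Q>u)\le Ce^{-u/4}$, the Borel--Cantelli lemma gives $Q(\bb_k)\le C(k^2+\log M_{k-1})$ for all large $k$, almost surely. As $\Gamma_k\preceq C(1+Q(\bb_k))\Gamma_{k-1}$, we get
\[\log M_k\le\log M_{k-1}+C+\log(k^2+\log M_{k-1}).\]
By induction $\log M_k=O(k^2)$, and then $\log M_k=O(k\log k)$.

By Lemma \ref{gap}, the total variation distance between the conditional law of $\bb_k$ and $\pi_{\theta_{k-1}}$ is at most
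\[Ce^{-k/C}+H\exp\big(-(J_k-k)/(CM_{k-1})\big).\]
This is almost surely summable. By maximal coupling and the conditional Borel--Cantelli lemma, there are variables $\bb_k'$ with conditional law $\pi_{\theta_{k-1}}$ such that, almost surely, $\bb_k'=\bb_k$ for all large $k$. In the case of exact simulation we take $\bb_k'=\bb_k$.

\subsection{Stability and convergence}

Let $\Psi=-L\circ\hat\theta$, $h(s)=\pi_{\hat\theta(s)}S-s$ and $\mathcal L=\{s:\langle\nabla\Psi(s),h(s)\rangle=0\}$. We use the following facts from \cite[Lemma 2]{DLM} and \cite[Sections 4.2 and 6.1]{AKT}. The functions $\Psi$ and $h$ are smooth on an open set containing $\Sa$, and $\langle\nabla\Psi,h\rangle\le0$. The set $\Psi(\mathcal L)$ has empty interior, and $\hat\theta(\mathcal L)$ consists of critical points of $L$. The sublevel sets of $\Psi$ in $\Sa$ are compact, since $\Psi=\frac a2\log\det\Gamma+O(1)$ there.

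Put $s(\lambda)=s_{k-1}+\lambda(S(\bb_k')-s_{k-1})$ for $0\le\lambda\le1/2$. Along this segment $\Gamma\succeq\Gamma_{k-1}/2$, so
\[\|\Gamma^{-1/2}(\partial_\lambda\Gamma)\Gamma^{-1/2}\|\le C(1+Q(\bb_k')).\]
The first two derivatives of $\alpha$ in $\lambda$ are bounded. Differentiating $L$ under the integral gives posterior moments of Gaussian scores, which are bounded by the corresponding prior moments up to a factor $C$. Hence the first two derivatives of $\Psi(s(\lambda))$ are at most $C(1+Q(\bb_k'))^2$ in absolute value.

For large $k$, the variable $\Psi(s(\Delta_k))-\Psi(s_{k-1})$ therefore has conditional mean at most $C\Delta_k^2$ and conditional second moment at most $C\Delta_k^2$. Its partial sums are almost surely bounded above. Since $s(\Delta_k)=s_k$ for all large $k$, the sequence $\Psi(s_k)$ is bounded above, and $(s_k)$ is bounded.

The conditional variances of $S(\bb_k')$ are then bounded along almost every path. So the series $\sum_k\Delta_k\{S(\bb_k)-s_{k-1}-h(s_{k-1})\}$ converges almost surely. By \cite[Theorem 2]{DLM}, a stochastic approximation which has such a Lyapunov function, stays in a compact set and has a convergent noise series satisfies $d(s_k,\mathcal L)\to0$. The theorem follows by continuity of $\hat\theta$.\qed

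\section{Conclusion and discussion}

For step sizes of order $k^{-c}$ with $1/2<c<1$, the convergence theorem of \cite{AKT} becomes false when the truncation is deleted. The posterior is not at fault: in our example it has one critical point, and the algorithm with exact simulation converges to it. Nor does the sampler freeze, since it accepts nearly every proposal and its spectral gap is at least of order $1/\|\Gamma\|$. The divergence comes from the interaction between the rejections and the estimation of the covariance, and it survives $\exp(k^b)$ sweeps per iteration when $b<1-c$.

The result limits what can be proved, but it does not predict failures on ordinary data. Our lower bound on the probability of divergence is extremely small, and the construction uses a concentrated template prior with non-zero mean. We do not know whether divergence can occur with the centered prior of the experiments in \cite{AKT}, or when $\sigma^2$ is estimated.

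Other questions concern the schedules. The range $1-c\le b\le1$ is open. Our construction stops at $b=1-c$, where the random walk begins to move faster than the covariance estimate can follow. For the same reason it does not cover $\Delta_k=1/k$. Assumption H3 also leaves out schedules with occasional very long runs and schedules which depend on the current estimate. Lemma \ref{gap} suggests tying the number of sweeps to $\|\Gamma_k\|$ as an alternative to restarts.

\end{document}
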